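# Distributed Fair k-Center Clustering in Arbitrary Metrics: Sequential Accuracy Costs Rounds, Not Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Group Fair k-Center (GFkC) and Data Summarization Fair k-Center (DSFkC) when $n$ points with $m$ colors are spread over $l$ machines that talk to a coordinator. Wu et al. (AAMAS 2024) approach the sequential ratio 3 with communication exponential in the doubling dimension. We ask what ratio 3 costs in an arbitrary metric.

It costs almost no extra communication. We give randomized polynomial-time 3-approximations that send $\tilde O(kml)$ words in $\tilde O(km)$ rounds for GFkC (with violation 1), and $\tilde O(kl)$ words in $\tilde O(k)$ rounds for DSFkC (without violation). For a wide range of $l$, every finite ratio needs this much communication, up to logarithmic factors. For DSFkC, every ratio below 3 needs $\Omega(n/\log n)$ bits.

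It does cost rounds. When distances are given by an oracle, every algorithm with a fixed number $r$ of rounds and ratio below 4 needs $n^{\Omega(1/r)}$ bits. This holds with one color, constant $k$, arbitrary messages and unlimited computation. In particular, the classical ratio 4 for distributed k-Center is optimal among constant-round algorithms that send $(kl\log n)^{O(1)}$ words.

## KEYWORDS

Fairness; Clustering; Communication Complexity

## 1 INTRODUCTION

The k-Center problem asks for $k$ input points that minimize the largest distance from a point to its center. Farthest-point greedy gives ratio 2 [16]. We consider two fair versions, in which each point has one of $m$ colors. In GFkC, the share of each color in each cluster must lie in a prescribed interval. In DSFkC, the number of centers of each color is prescribed. The points are stored on $l$ machines, and we measure total communication and rounds.

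For GFkC, Bercea et al. [6] gave a sequential 3-approximation with violation 1. Bera et al. [5] gave a distributed 9-approximation with violation 7. Wu et al. [26] reached $3+\epsilon$ with violation 1 by sending $O(kml(4/\epsilon)^D)$ words, where $D$ is the doubling dimension.

For DSFkC, the sequential ratio is 3 [12, 18], which is optimal unless P = NP [25]. Chiplunkar et al. [13] gave a distributed $(17+\epsilon)$-approximation. With communication exponential in $D$, the ratios $4+\epsilon$ [26] and $3+\epsilon$ [11, 14] are known.

Without fairness, one round and $O(kl)$ words give ratio 4 [22]. This is optimal for one-round algorithms that only forward a small subset of the points [13]. Ratio $2+\epsilon$ is possible when $l=n^\gamma$, in a number of rounds that depends on $\gamma$ [17].

Wu et al. raise two challenges: matching the sequential ratio and reducing the communication. Since $D$ can be of order $\log n$, their algorithms do not meet both in general metrics. The main obstacle is the assignment of points to centers. Moving points to local representatives loses accuracy, while exact assignment contains directed maximum flow. The best published two-party protocols for flow on $N$ nodes use $\tilde O(N^{3/2})$ bits [8, 15], although bipartite matching needs only $\tilde O(N)$ [7].

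**Our Contributions:**

- We attain ratio 3 for both problems in every metric, with near-optimal communication. The main tool is a protocol that assigns distributed items to $N$ nodes under arbitrary public linear constraints, using $\tilde O(Nl)$ bits.
- Our algorithms use many rounds. We prove that no constant number of rounds suffices, even with polynomially more communication.

**Table 1: Distributed algorithms.** $\tilde O$ hides powers of $\log n$.

| Problem | Ratio | Violation | Words | Rounds | Reference |
|---|---|---|---|---|---|
| GFkC | 9 | 7 | $O(kml\log n)$ | $O(1)$ | [5] |
| | $3+\epsilon$ | 1 | $O(kml(4/\epsilon)^D)$ | $O(1)$ | [26] |
| | 3 | 1 | $\tilde O(kml)$ | $\tilde O(km)$ | Theorem 1.1 |
| DSFkC | $17+\epsilon$ | 0 | $O(kml)$ | $O(1)$ | [13] |
| | $4+\epsilon$ | 0 | $O(kml(4/\epsilon)^D)$ | $O(1)$ | [26] |
| | $3+\epsilon$ | 0 | exponential in $D$ | $O(1)$ | [11, 14] |
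| | 3 | 0 | $\tilde O(kl)$ | $\tilde O(k)$ | Theorem 1.2 |

All results are in the model of Section 2, which has a distance oracle and shared randomness. The lower bounds allow error probability $1/3$ and unlimited computation.

**Theorem 1.1.** *In any metric, GFkC has a polynomial-time distributed algorithm that returns a 3-approximation with violation 1 with probability $1-O(1/n)$. It sends $O(kml\log^5 n)$ bits and $O((k+\log n)l)$ points in $O(km\log^4 n)$ rounds.*

**Theorem 1.2.** *In any metric, DSFkC has a polynomial-time distributed algorithm that returns a 3-approximation without violation with probability $1-O(1/n)$. It sends $O(kl\log^5 n)$ bits and $O((k+\log n)l)$ points in $O(k\log^4 n)$ rounds.*

**Theorem 1.3.** *There is a constant $c_0$ such that the following hold for any number of rounds.*

1. *If $k,m\ge2$ and $c_0\log(km)\le l\le 2^{km/c_0}$, then GFkC needs $\Omega(kml)$ bits for any fixed ratio and any fixed additive violation, even on a line.*
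2. *If $k\ge 2$ and $c_0\log k\le l\le2^{k/c_0}$, then DSFkC needs $\Omega(kl)$ bits for any fixed ratio, even on a line.*
3. *DSFkC needs $\Omega(n/\log n)$ bits for any ratio below 3, even when $l=2$ and $k,m=O(\log n)$.*

**Theorem 1.4.** *Let $r\ge1$, $K\ge6$, $k=2(r+1)K+2$ and $Q\ge4^k$ be integers. There are k-Center instances with $l\le Q^2$ machines, $Q^{k-2}\le n\le Q^k$ points and $O(Q^2)$-bit point names, on which every $r$-round algorithm with ratio below 4 sends at least*
$$Q^{K-2}\ \ge\ n^{1/(3r+4)}$$
*bits. The same holds for GFkC and DSFkC with one color.*

Taking $K$ large makes this bound exceed any fixed polynomial in $k$, $l$, $\log n$ and the name length. Since $D\le\log_2 n$, exponential dependence on $D$ is therefore unavoidable for ratio $3+\epsilon<4$ in any constant number of rounds.

Taking also $Q=4^k$ gives $\log n=\Theta(r^2)$. So an algorithm that sends $(kl\log n)^{O(1)}$ words and has ratio below 4 needs $\Omega(\sqrt{\log n})$ rounds for infinitely many $n$. Theorem 1.4 also contradicts the constant-round 2-approximation with communication $O(k^2l)$ announced in the preprint [1].

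## 2 PRELIMINARIES

Let $C=C_1\cup\dots\cup C_m$ be a set of $n$ points, partitioned by color, with a metric $d$. Write $cost(S,C)=\max_{v\in C}\min_{s\in S}d(v,s)$. We assume that $k,m,l\le n$ and that instances are feasible. The optimal fair cost is $\tau_f$.

**Definition 2.1 (the GFkC problem).** Given $\alpha,\beta\in[0,1]^m$, find $k$ centers $S\subseteq C$ and a map $\phi:C\to S$ minimizing $\max_v d(v,\phi(v))$. Every cluster $O_i$ must satisfy
$$\beta_h|O_i|\le|O_i\cap C_h|\le\alpha_h|O_i|\qquad\text{for all }h\in[m].\tag{1}$$

Let $P_{\rm fair}$ be the polytope of all $w\in\mathbb R_{\ge0}^{k\times m}$ with $\sum_iw_{ih}=|C_h|$ and $\beta_hw_i\le w_{ih}\le\alpha_hw_i$, where $w_i=\sum_hw_{ih}$. Following [6], a clustering has *violation 1* if, for some $w\in P_{\rm fair}$, each $|O_i\cap C_h|$ is within 1 of $w_{ih}$ and each $|O_i|$ is within 1 of $w_i$. Then (1) holds up to an additive 2.

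**Definition 2.2 (the DSFkC problem).** Given $k_1+\dots+k_m=k$, find $S\subseteq C$ minimizing $cost(S,C)$ subject to $|S\cap C_h|=k_h$ for all $h$.

**The model.** The points are partitioned arbitrarily among the machines. The coordinator holds none. The parameters and a random string are public. In one *round*, each machine sends a message to the coordinator and receives a reply. The two-round algorithms of [26] use one round in this sense.

Each point has a name, and any party can evaluate $d$ on two names. The function $d$ is only promised to be a metric on $C$. A *word* is one name or $O(\log n)$ bits. At the end the coordinator must know $S$. For GFkC, each machine must also know the cluster index of each of its points.

We use Hoffman's circulation theorem, flow integrality, and four known facts.

- **(F1)** There is a constant $C_B$ such that $(\mathbb E_\mu|a|^p)^{1/p}\le C_Bp\,\mathbb E_\mu|a|$ for every log-concave probability measure $\mu$, linear function $a$ and $p\ge1$ (Borell's lemma [10, Theorem 2.4.6]).
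- **(F2)** A $\kappa$-edge-connected multigraph on at most $N$ vertices has at most $N^{2j}$ cuts of size at most $j\kappa$, for every integer $j\ge1$ [20].
- **(F3)** Every weighted undirected graph on $N$ vertices has a reweighted subgraph with $O(N)$ edges in which each cut has between $3/4$ and 1 times its original weight. It can be found in polynomial time [4]. For integer weights of total at most $W$, the new weights can be rounded to $O(\log(NW))$ bits.
- **(F4)** Let $G$ be concave, polynomially bounded and computable in polynomial time on $[-1,1]^N$. The density proportional to $e^G$ can be sampled in polynomial time, up to any inverse-polynomial total variation error [21].

## 3 OBTAINING AN ASSIGNMENT WITH NEAR-LINEAR COMMUNICATION

**Definition 3.1 (the Constrained Assignment problem).** A public set $V$ of $N$ nodes is partitioned into public parts. The machines hold $n'\le n$ items. Each item has a nonempty set of admissible nodes, known to its machine. The *load* of an assignment records the number of items on each node. A nonempty public polytope $P\subseteq\{w\ge0:\sum_vw_v=n'\}$ is given by rational inequalities. The instance is *feasible* if some fractional assignment to admissible nodes has its load in $P$.

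**Theorem 3.2.** *Let $N\le n^{O(1)}$. There is a polynomial-time protocol with $O(Nl\log^4n)$ bits and $O(N\log^3n)$ rounds that either reports failure or assigns every item to one admissible node. In the second case, there is $w\in P$ such that the load $u$ satisfies*
$$\lfloor w(F)\rfloor\le u(F)\le\lceil w(F)\rceil\quad\text{whenever $F$ is a node or a part.}\tag{2}$$
*On a feasible instance it fails with probability at most $n^{-2}$.*

Assume $N\ge2$. Split each item into $q=c_1nlN^2$ *tokens*, where $c_1$ is a large integer constant. Put $W=n'q$ and $L=\log_2W=O(\log n)$. Place the tokens on arbitrary admissible nodes, and let $y$ be their load. Let $\operatorname{dist}(y)$ be the $\ell_1$ distance from $y$ to $qP$. The protocol runs in phases. Each phase begins by making $y$ public and aims to halve $\operatorname{dist}(y)$.

The general idea is as follows. The parties maintain a common distribution over node prices by continuous exponential weights. Every token proposes to move to its cheapest admissible node, but only a sample of the proposals is published. The sampling rate must meet two requirements. Each sample must change the distribution only moderately (Lemma 3.3), and the samples must not overstate the proposals on any cut (Lemma 3.5). For the second requirement we adapt the connectivity-based sampling of Benczúr and Karger [3]. A new proof is needed because the proposals are directed and depend on earlier samples.

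### 3.1 Sampling the Proposals

Let $\Omega=[-1,1]^V$, and define
$$g(x)=\min_{w\in qP}\langle x,y-w\rangle .$$
This function is concave, $g(0)=0$, and $|g|\le2W$ on $\Omega$. For an arc $e=(u,v)$, let $a_e(x)=x_u-x_v$ and $b_e=\mathbf 1_v-\mathbf 1_u$, so that $\langle x,b_e\rangle=-a_e(x)$. Write $\psi_c(a)=a+c|a|$. Set
$$T=W^2,\quad I=\lfloor\log_2 (4W)\rfloor,\quad \gamma=2^{-10},\quad \kappa=\big\lceil\gamma^{-1}\big(16\ln N+\ln(300(I+1))\big)\big\rceil .$$
Let $\eta\in(0,1]$ be a small absolute constant, fixed in Lemma 3.3.

**Algorithm 1: Sample-Arcs**

Start with $G_0=0$, $\mathcal P_0=\{V\}$, and partitions $\mathcal P_1,\dots,\mathcal P_{I+1}$ of $V$ into singletons. For steps $t=1,\dots,T$:

1. Let $\mu$ have density proportional to $e^{\eta G_{t-1}}$ on $\Omega$. Let $\bar x=\mathbb E_\mu x$ and $\sigma_e=\mathbb E_\mu|a_e|$. Compute common estimates with $\|\hat x-\bar x\|_\infty\le1/W$ and $\sigma_e+1/W\le\hat\sigma_e\le\sigma_e+3/W$.
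2. Each token $o$ *proposes* the arc $e(o)$ from its node to an admissible node that minimizes $\hat x$. Tokens do not move yet.
3. The *level* of an arc $e$ is the largest $i\ge0$ such that $2^i\hat\sigma_e\le4$ and both ends of $e$ lie in one block of $\mathcal P_i$. Its *weight* is $z=2^i$.
4. Set $G_t=G_{t-1}+g/T$. Draw a uniform token $o$, and let $i$ and $z$ be the level and weight of $e(o)$. If $e(o)$ is not a loop, publish it as a *sample* with probability $W/(Tz)$.
5. If it is published, subtract $z\,\psi_{1/2}(a_{e(o)})$ from $G_t$. Then view the level-$i$ samples as an undirected multigraph on the blocks of $\mathcal P_{i+1}$. While two or more blocks induce a $\kappa$-edge-connected subgraph, merge them. The edges of that subgraph are called *absorbed*.

Level 0 is always available, and no level exceeds $I$. Every $G_t$ is concave and polynomially bounded. By (F4), all parties can use the shared randomness to compute the same estimates in polynomial time, and all estimates are accurate with probability at least $0.99$. We analyze the process in which inaccurate estimates are replaced by accurate ones.

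For a sample $s$, let $z_s$, $a_s$ and $\sigma_s$ denote its weight, its linear function and its value of $\sigma_e$ when it was published.

**Lemma 3.3.** *On a feasible instance, $\mathbb E\big[\max_\Omega G_T+\frac14\sum_sz_s\sigma_s\big]=O(NL)$. Both terms are nonnegative.*

*Proof.* Fix the history and the estimates at one step. Consider an arc $e$ of weight $z$, so that $z\sigma_e\le4$. Let $Y=-\eta z\psi_{1/2}(a_e)$. By (F1) and $p!\ge(p/3)^p$,
$$\mathbb E_\mu e^Y\le1+\mathbb E_\mu Y+\sum_{p\ge2}(5C_B\eta z\sigma_e)^p .$$
For small enough $\eta$, the last sum is at most $\eta z\sigma_e/4$. Hence
$$\ln\mathbb E_\mu e^Y\le-\eta z\big(a_e(\bar x)+\sigma_e/4\big).\tag{3}$$

Let $\Phi_t$ be the logarithm of the average of $e^{\eta G_t}$ over $\Omega$. If nothing is published, then
$$\Phi_t-\Phi_{t-1}=\ln\mathbb E_\mu e^{\eta g/T}\le\eta\,\mathbb E_\mu g/T+4W^2/T^2 .$$
If $e$ is published, the increment is at most $\eta\,\mathbb E_\mu g/T+4W/T+\ln\mathbb E_\mu e^Y$. The proposal of a given token is published with probability $1/(Tz)$, and the total probability of publishing is at most $W/T$. By (3), the expected increment is at most
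$$\frac\eta T\Big(\mathbb E_\mu g-\sum_oa_{e(o)}(\bar x)-\frac14\sum_o\sigma_{e(o)}\Big)+\frac{8W^2}{T^2}.$$

Let $y^*\in qP$ be the load of a fractional assignment of the tokens. Under $\bar x$, each proposed node is within $2/W$ of the cheapest admissible node. By concavity,
$$\mathbb E_\mu g\le g(\bar x)\le\langle\bar x,y-y^*\rangle\le\sum_oa_{e(o)}(\bar x)+2 .$$
Also, $\frac1T\sum_o\sigma_{e(o)}$ is the expected increase of $\sum_sz_s\sigma_s$ in this step. Summing over all steps gives
$$\mathbb E\Big[\Phi_T+\frac\eta4\sum_sz_s\sigma_s\Big]\le2\eta+8 .$$

We always have $|G_T|\le\Lambda:=14W^3$. Let $x^*$ maximize $G_T$. By concavity, $G_T\ge G_T(x^*)-2$ on the set $(1-1/\Lambda)x^*+\Omega/\Lambda$, whose relative volume is $\Lambda^{-N}$. So $\Phi_T\ge\eta(\max G_T-2)-N\ln\Lambda$, which gives the bound. Finally, $\max G_T\ge G_T(0)=0$. □

**Lemma 3.4.** *On a feasible instance, the expected number of samples is $O(NL^2)$.*

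*Proof.* A level-$i$ sample fails one of the two conditions for level $i+1$.

If it fails the first, then $z_s\hat\sigma_s>2$. There are at most $\sum_sz_s(\sigma_s+3/W)$ such samples. This has expectation $O(NL)$, by Lemma 3.3 and $\mathbb E\sum_sz_s\le W$.

Otherwise the sample joins two different blocks of $\mathcal P_{i+1}$. When no merge is possible, any $\rho$ blocks span at most $(\kappa-1)(\rho-1)$ such edges: split them along a cut of size below $\kappa$ and use induction. Suppose the merges after one new sample reduce the number of blocks by $\rho'\ge1$. Then they absorb at most $(\kappa-1)\rho'+1\le\kappa\rho'$ edges. Counting also the edges never absorbed, level $i$ has at most $\kappa N$ samples of this kind. There are $O(L)$ levels, and $\kappa=O(L)$. □

Let $p_{o,e}$ be the fraction of the $T$ steps in which token $o$ proposes the non-loop arc $e$. Let $p_e=\sum_op_{o,e}$.

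**Lemma 3.5.** *With probability at least $0.99$, every $x\in\Omega$ satisfies*
$$\sum_sz_s\psi_{1/2}(a_s(x))\le\sum_ep_e\psi_{3/4}(a_e(x))+O(N+L).\tag{4}$$

*Proof.* Each term at $x$ is the integral, over $\zeta\in[-1,1]$, of the same term at the indicator of $\{v:x_v>\zeta\}$. So it suffices to treat indicators of sets $U\subseteq V$. For these, $a_e(U)\in\{-1,0,1\}$.

Fix a level $i$. Let $p^i_e$ be the part of $p_e$ accumulated so far in steps where $e$ had level $i$. Define
$$X(U)=\sum_{\text{level-}i\text{ samples }s}\psi_{5/8}(a_s(U))-2^{-i}\sum_ep^i_e\,\psi_{3/4}(a_e(U)).$$
In each step, the increase of $2^{-i}p^i_e$ equals the conditional probability that $e$ is published at level $i$. For $\theta=1/32$ and $a\in\{-1,0,1\}$ we have $e^{\theta\psi_{5/8}(a)}-1\le\theta\psi_{3/4}(a)$. Together with $1+\xi\le e^\xi$, this shows that $e^{\theta X(U)}$ is a supermartingale.

*Level 0.* The sum $\sum_Ue^{\theta X(U)}$ has expectation at most $2^N$. So, except with probability $1/(100(I+1))$, we have $X(U)=O(N+L)$ for all $U$.

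*Level $i\ge1$.* Let $c(U)$ be the number of absorbed level-$(i-1)$ samples that cross $U$. Call two sets *equivalent* if they split the same blocks of $\mathcal P_i$ and agree on those blocks. Every arc counted in $X$ or in $c$ lies inside a block, so both functions are constant on equivalence classes. Put
$$Z=\sum_{\text{classes }[U]}e^{\theta X(U)-\gamma c(U)} .$$
Initially there is one class, and $Z=1$.

We claim that a merge multiplies $Z$ by at most $1+1/N$. Let $H$ be the $\kappa$-edge-connected graph on the merged blocks. An old class breaks into new classes according to which of the unsplit merged blocks lie in $U$. The weight of a new class is the old weight times $e^{-\gamma\operatorname{cr}(U)}$, where $\operatorname{cr}(U)$ counts the edges of $H$ that cross $U$.

Choose $U_0$ in the old class with the least $\operatorname{cr}$. Every other new class arises from $U_0$ by flipping a nonempty set $A$ of unsplit merged blocks, and different classes need different sets $A$. Moreover, $A$ is a proper subset of the merged blocks. This is clear if some merged block is split. If none is split, then $U_0$ contains all of them or none, and flipping all of them stays in the same new class.

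Each edge of $H$ leaving $A$ crosses exactly one of $U$ and $U_0$. So $\operatorname{cr}(U)\ge|\delta_H(A)|/2$. By (F2) and $\gamma\kappa/2\ge8\ln N$, the weight of the old class is multiplied by at most
$$1+\sum_Ae^{-\gamma|\delta_H(A)|/2}\le1+\sum_{j\ge1}2N^{2j+2}N^{-8j}\le1+\frac1N .$$
This proves the claim.

In each step, first update $X$ and then perform the merges. Each merge reduces $|\mathcal P_i|$, so $(1+1/N)^{|\mathcal P_i|}Z$ is a supermartingale. It starts below 3. Except with probability $1/(100(I+1))$, we therefore end with $Z\le300(I+1)$. In that case $\theta X(U)\le\gamma c(U)+\gamma\kappa$ for all $U$.

If $U$ splits no block, then $X(U)=0$. Otherwise, consider the first merge that created a block split by $U$. Its constituent blocks are unsplit, so at least $\kappa$ of its edges cross $U$, and $c(U)\ge\kappa$. In both cases $X(U)\le2\gamma c(U)/\theta=c(U)/16$.

Now multiply the bound for level $i$ by $2^i$ and add over all levels:
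$$\sum_sz_s\psi_{5/8}(a_s(U))-\sum_ep_e\psi_{3/4}(a_e(U))\le\frac18\sum_sz_s|a_s(U)|+O(N+L).$$
This is (4). □

### 3.2 Moving the Tokens

**Lemma 3.6.** *There is a phase with $O(NlL^3)$ bits and $O(NL^2)$ rounds that never increases $\operatorname{dist}(y)$. On a feasible instance, with probability at least $0.9$, the new load $y'$ satisfies*
$$\operatorname{dist}(y')\le\tfrac12\operatorname{dist}(y)+O(NL+lN^2).$$

*Proof.* We first run Algorithm 1. The tokens are numbered machine by machine, and all coins are shared and indexed by the step. After each sample, every machine simulates the later steps as if nothing more were published. It reports the first step at which it would publish, together with the arc. The coordinator announces the earliest report. This costs one round and $O(lL)$ bits per sample. We abandon the phase if the number of samples exceeds 100 times the bound of Lemma 3.4.

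By Lemmas 3.3–3.5 and Markov's inequality, the following holds with probability at least $0.9$. All estimates are accurate, the phase is not abandoned, and
$$\max_{x\in\Omega}\Big(g(x)-\sum_ep_e\psi_{3/4}(a_e(x))\Big)=O(NL).$$
The left side equals $\max_x\min_{f,w}\langle x,\,y+\sum_ef_eb_e-w\rangle$, where $w\in qP$ and $p_e/4\le f_e\le7p_e/4$. By the minimax theorem, some such $f$ has $\operatorname{dist}(y+\sum_ef_eb_e)=O(NL)$. Halve $f$ and use the convexity of $\operatorname{dist}$. This gives numbers $|\xi_e|\le3/8$ with
$$\operatorname{dist}\Big(y+\sum_e(\tfrac12+\xi_e)p_eb_e\Big)\le\tfrac12\operatorname{dist}(y)+O(NL).\tag{5}$$

It remains to find and carry out such a move. For machine $j$, let $n^j_e$ be the sum of $p_{o,e}$ over its tokens, rounded down. Replacing $p_e$ by $\sum_jn^j_e$ changes (5) by $O(lN^2)$. Since $\sum_ep_{o,e}\le1$, flow integrality gives disjoint sets of $n^j_e$ tokens of machine $j$ that may move along the arcs $e$. So the machine can carry out any integral flow with $0\le f_e\le n^j_e$.

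Let $F_j$ be the undirected graph with weights $n^j_e$. Machine $j$ sends the vector $v^j=\frac12\sum_en^j_eb_e$ and a sparsifier $H_j$ of $F_j$ from (F3). Define
$$R_j=\{\rho\in\mathbb R^V:\rho(V)=0,\ |\rho(U)|\le\tfrac12\operatorname{cut}_{H_j}(U)\text{ for all }U\}.$$
These are exactly the demands routable in $H_j$ at half capacity. They have two properties.

- The vector $\sum_e\xi_en^j_eb_e$ lies in $R_j$, because $\frac38\operatorname{cut}_{F_j}\le\frac12\operatorname{cut}_{H_j}$.
- Every $\rho\in R_j$ is routable in $F_j$ at half capacity. So $v^j+\rho=\sum_ef_eb_e$ for some $0\le f_e\le n^j_e$.

The coordinator solves a linear program to find $\rho^j\in R_j$ minimizing $\operatorname{dist}(y+\sum_j(v^j+\rho^j))$. It sends $\lfloor v^j+\rho^j\rfloor$ to machine $j$. By flow integrality, the machine can move tokens so that each coordinate of its load changes by this amount or by one more. The total rounding error is at most $lN$. Finally the machines report their loads, and the move is undone if the distance has increased. □

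**Proof of Theorem 3.2.** Run $O(L)$ phases. Initially $\operatorname{dist}(y)\le2W$. On a feasible instance, a Chernoff bound shows that with probability at least $1-n^{-2}$ the final distance is $O(NL+lN^2)$. This is at most $q/4$ when $c_1$ is large. If the distance exceeds $q/4$, report failure. Otherwise the tokens describe a fractional assignment whose load is within $\ell_1$ distance $1/4$ of some $w\in P$.

Each machine cancels cycles in the bipartite support graph of its items and the nodes, which preserves its load. The support becomes a forest. So fewer than $N$ of its items are split, and their supports have total size below $2N$. The machine sends these supports and the load of its unsplit items.

The coordinator forms a circulation network. A source sends exactly one unit to each split item, and exactly the unsplit load to each node. Each split item has uncapacitated arcs to the nodes in its support. Each node has an arc to its part, and each part has an arc to the source. These last two kinds of arcs have the bounds in (2).

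The fractional assignment is a circulation that violates the bounds by at most $1/2$ in total. So each of Hoffman's cut inequalities holds up to $1/2$. Both sides are integers, so each holds exactly. An integral circulation therefore exists, and the coordinator tells the machines where their split items go. □

## 4 DISTRIBUTED ALGORITHMS

Both algorithms begin with farthest-point greedy on all of $C$. In each round, every machine sends its point farthest from the centers chosen so far, and the coordinator announces the farthest of these. After $O(k)$ rounds and $O(kl)$ points, everyone knows the centers $s_1,\dots,s_k$ and the values $\Delta_t=cost(\{s_1,\dots,s_t\},C)$. By [16], $\Delta_k\le2\tau_f$.

The *candidate radii* are the numbers $d(v,s_i)$ and $d(v,s_i)/2$. We describe a test for each radius $R$, and search over $R$ in Section 4.3.

### 4.1 The GFkC Problem

**Algorithm 2: Group-Fair-Test($R$)**

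1. Let $V=[k]\times[m]$, with parts $\{i\}\times[m]$, and let $P=P_{\rm fair}$.
2. Each $v\in C_h$ is an item with admissible nodes $\{(i,h):d(v,s_i)\le R\}$. Fail if one of these sets is empty.
3. Apply Theorem 3.2. Assign $v$ to $s_i$ if it is placed on $(i,h)$.

By (2), a successful test gives cost at most $R$ and violation 1. The next lemma is the usual cluster-merging argument (see [6, 26]).

**Lemma 4.1.** *Let $R^*$ be the largest candidate that is at most $3\tau_f$. The assignment instance is feasible for all $R\ge R^*$.*

*Proof.* Send each optimal cluster to the $s_i$ nearest to its center. Each point travels at most $\tau_f+\Delta_k\le3\tau_f$. The distance traveled is a candidate, so it is at most $R^*$. A union of fair clusters is fair, so the load lies in $P_{\rm fair}$. □

### 4.2 The DSFkC Problem

We follow the sequential reduction to matching [12, 18]. This case needs less than Theorem 3.2, and the matching protocol of [7] could be adapted instead. At most $k$ colors have $k_h>0$. Call them *active*.

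**Algorithm 3: Summarization-Test($R$)**

1. Let $t$ be the least index with $\Delta_t\le2R$. Fail if there is none. The points $s_1,\dots,s_t$ are more than $2R$ apart, so the balls $B(s_i,R)$ are disjoint.
2. Create a node for each ball and each active color, each in its own part. A point of active color $h$ in $B(s_i,R)$ is an item with admissible nodes $i$ and $h$. Announce the number $n_i$ of items in each ball.
3. Let $P$ consist of all $w\ge0$ with total $\sum_in_i$, with $w_i=n_i-1$ for each ball and $w_h\le k_h$ for each active color. Fail if $P$ is empty.
4. Apply Theorem 3.2. Open the points placed on color nodes, and fill the remaining quotas arbitrarily.

The bounds defining $P$ are integers. So by (2), a successful test opens a point in each ball and exceeds no quota. Its cost is at most $\Delta_t+R\le3R$. Filling the quotas needs $O(k)$ counts from each machine, and the $k$ names are fetched only once, after the search.

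**Lemma 4.2.** *Let $R^*$ be the largest candidate that is at most $\tau_f$. For every candidate $R\ge R^*$, the test reaches a feasible assignment instance.*

*Proof.* If $R\ge\tau_f$, then $\Delta_k\le2R$ and every ball contains an optimal center. Place one optimal center from each ball on its color node, and all other items on their ball nodes. This load lies in $P$. The radius $R^*$ gives the same $t$ and the same balls as the radius $\tau_f$, and every larger candidate exceeds $\tau_f$. □

### 4.3 Obtaining the Radius

Each machine keeps the candidates that come from its own points. It sends the number and the median of its remaining candidates. A candidate is described by one point and $O(\log n)$ bits.

The coordinator tests the weighted median $R$ of these medians. On success, all candidates at least $R$ are discarded. On failure, all candidates at most $R$ are discarded. Each test removes at least a quarter of the candidates, so there are $O(\log n)$ tests.

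With probability $1-O(1/n)$, no test with $R\ge R^*$ fails. Then $R^*$ can only be discarded by a success at some $R\le R^*$. So the last successful test has cost at most $3\tau_f$. Applying Theorem 3.2 with $N=km$ proves Theorem 1.1, and applying it with $N\le2k$ proves Theorem 1.2. □

## 5 LOWER BOUNDS

### 5.1 Communication

Suppose $l$ machines hold sets $X_1,\dots,X_l\subseteq[N]$, where $l=\Omega(\log N)$. Deciding whether $\bigcap_jX_j=\emptyset$ with constant error needs $\Omega(Nl)$ bits in the coordinator model [9]. Shared randomness can be removed at cost $O(l\log(Nl))$ [23], which is absorbed under the hypotheses of Theorem 1.3. For two parties the bound is $\Omega(N)$ [19].

**Proof of Theorem 1.3.** In parts 1 and 2, let $\rho\ge1$ be the ratio. *Location* $i$ is the interval $[i,\,i+1/(4\rho)]$, and each machine uses its own fixed positions inside it.

*Part 1.* Let $X_j\subseteq[k-1]\times[m-1]$, and let the integer $\lambda$ exceed the permitted additive error in (1). For each pair $(i,h)$, machine $j$ puts $\lambda$ points at location $i$. They have color $h$ if $(i,h)\in X_j$, and color $m$ otherwise. The machine also puts $\lambda(k-1)(m-1)$ points of color $m$ at location $k$. Set $\beta=0$, $\alpha_m=1$, and $\alpha_h=\frac{l-1}{l(m-1)}$ for $h<m$. The whole input is a fair cluster, so the instance is feasible.

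If the intersection is empty, every location is fair. The output then has cost at most $1/4$, so its clusters are exactly the locations. If $(i,h)$ lies in every set, then location $i$ violates (1) by $\lambda$, so the clusters are not the locations.

These cases can be told apart with $O(l)$ more bits. Each machine reports whether its cluster index is constant on each location. It also sends a constant-length random hash of its map from locations to indices. The coordinator checks that $S$ has one center per location and compares the hashes with its own map.

*Part 2.* Use one color, and let $X_j\subseteq[k]$. Machine $j$ puts $k$ points at location 0 and one point at each location $i\notin X_j$. Some location among $0,\dots,k$ receives no center. If the intersection is nonempty, at most $k$ locations are occupied, so the output has cost at most $1/4$ and this location is empty. If the intersection is empty, no location is empty. Checking one location costs $O(l\log k)$ bits.

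*Part 3.* Let $X,Y\subseteq[N]$ be nonempty. Fix distinct sets $T_1,\dots,T_N\subseteq[u]$ of equal size, with $u=O(\log N)$. Use the shortest-path metric of the following public layered graph, where $i\in[N]$ and $g,e\in[u]$.

- Layer 0 is a root, adjacent to all of layer 1.
- Layer 1 has vertices $a_i,b_i$. Layer 2 has vertices $a_{g,i},b_{g,i}$, which form *group* $g$. The vertex $a_i$ is adjacent to all of group $g$ if $g\in T_i$, and $b_i$ is adjacent to all of group $g$ if $g\notin T_i$.
- Layer 3 has vertices $v_{g,e}$. Such a vertex is adjacent to $a_{g,i}$ if $e\in T_i$, and to $b_{g,i}$ if $e\notin T_i$.

Add one remote point at distance 10 from all others. Machine 1 holds this point, layers 0 and 3, and the $a$-vertices with $i\in X$. Machine 2 holds the $b$-vertices with $i\in Y$.

Every color has quota 1. The colors are the root, the set $\{a_i\}$, the set $\{b_i\}$, each set $\{a_{g,i}\}_i$, each set $\{b_{g,i}\}_i$, and layer 3 together with the remote point.

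If $i\in X\cap Y$, choose the root, the remote point and all vertices with index $i$. The cost is 1.

Now let $X\cap Y=\emptyset$, and suppose a solution has cost below 3. It contains the remote point, so it avoids layer 3. Its layer-1 centers are $a_i$ and $b_j$ with $i\ne j$. Neither is adjacent to group $g$ when $g\in T_j\setminus T_i$. In the same way, some $v_{g,e}$ is adjacent to neither center in group $g$. No center is within distance 2 of this vertex, a contradiction.

The cost of the output can be checked with $O(\log^2N)$ bits. Since $n=O(N\log N)$, the bound follows. □

### 5.2 Rounds

The hard instance combines pointer chasing on a tree with planted complementary sets, as in Nisan's bound for set cover [24]. We first isolate the pointer chasing. Its proof uses the round elimination method of Alon et al. [2].

**Definition 5.1 (planted tree).** Take the complete $B$-ary tree of depth $r+1$ and a uniform path $w=(w_1,\dots,w_{r+1})\in[B]^{r+1}$. Every machine holds a datum at every node, from a finite set that depends only on the machine and the depth. Given $w$:

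- the data at different nodes are independent;
- at a node off the path, the $l$ data are independent and uniform;
- at a node on the path, each single datum is uniform, and the joint law of the $l$ data depends only on the depth and on the next step of $w$, if any.

A *secret* is either $w_{r+1}$ or a function of the data at the leaf $w$.

**Lemma 5.2.** *Suppose a secret takes each value with probability at most $\pi$. In an $r$-round protocol whose messages have at most $c\ge1$ bits, let the coordinator output $\nu$ guesses. They include the secret with probability at most $\nu\pi+r\sqrt{lc/B}$.*

*Proof.* For $r=0$ the coordinator has no information. Let $r\ge1$, and fix the coins by averaging.

Let $Y$ consist of $w_1$ and all data at the root. Let $Z$ be the planted tree below $w_1$, including the rest of the path. It is independent of $Y$. For machine $a$, let $Z_a$ be its data in $Z$, let $W_a$ be its data in the other subtrees, and let $\Pi_a$ be its first message. Write $\Pi=(\Pi_a)_a$.

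Given $(Y,Z)$, the $W_a$ are independent and uniform. So the $\Pi_a$ are independent, and the law of $\Pi_a$ depends only on $(Y,Z_a)$. Subadditivity of entropy gives
$$I(\Pi;Z\mid Y)\le\sum_aI(\Pi_a;Z_a\mid Y).$$

The $B$ subtrees of machine $a$ are independent of each other and of $Y$. Given its root datum, its message carries at most $c+1$ bits about them in total, and $w_1$ is uniform. So each term is at most $(c+1)/B$. By Pinsker's inequality, the law of $(Y,\Pi,Z)$ is within total variation distance $\sqrt{lc/B}$ of the law in which $Z$ is independent of $(Y,\Pi)$.

This yields an $(r-1)$-round protocol on input $Z$. Sample $(Y,\Pi)$ publicly. Machine $a$ samples $W_a$ given $(Y,Z_a,\Pi_a)$, or arbitrarily if this triple is impossible. Then all parties continue from round 2. In the true distribution, given $(Y,\Pi,Z)$, the $W_a$ are independent with exactly these laws. So the success probability drops by at most $\sqrt{lc/B}$, and induction completes the proof. □

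**The instance.** Let $J=(r+1)K$, so that $k=2(J+1)$, and let $M=k^2Q$. There are $M$ *plain* machines and $M$ *pairs* of machines. Thus $l=3M\le Q^2$.

A plain machine $a$ holds a point $(a,x)$ for each $x\in\mathbb Z_Q^J$. A paired machine $a$ holds a point $(a,x,s)$ for all $x,s\in\mathbb Z_Q^J$. Hence $Q^{k-2}\le n\le Q^k$.

Choose a hidden uniform string $w\in\mathbb Z_Q^J$, viewed as $r+1$ blocks of $K$ symbols. The *rank* of a point is the first position where its string $x$ differs from $w$, or $J+1$ if $x=w$. With an extra symbol $\star$, define
$$\operatorname{Sib}(x)=\{x_1\cdots x_{j-1}v:\ j\le J,\ v\ne x_j\}\cup\{x\star\}.$$
Let $w^j=w_1\cdots w_j$ for $j\le J$, and let $w^{J+1}=w\star$. Then $w^j\in\operatorname{Sib}(x)$ exactly when $x$ has rank $j$.

The machines hold three kinds of random data. All are uniform and independent, apart from the stated constraints.

- **Labels.** Machine $a$ gives each string $u\in\bigcup_x\operatorname{Sib}(x)$ a label $\lambda_a(u)\in[M]$, which names a pair. For each $j\le J+1$, all machines give $w^j$ the same label $b_j$.
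- **Sets.** Each point $p$ on a paired machine has a set $T_p$ of machines. For each pair $\{a,a'\}$ and each $x$, the sets of $(a,x,w)$ and $(a',x,w)$ are complementary.
- **Keys.** For each string $u$ of $0,1,\dots,r$ whole blocks and each $a'\ne a$, machine $a$ has $\operatorname{key}_{a,a'}(u)\in\mathbb Z_Q^K$. If $u$ is a prefix of $w$, then $\operatorname{key}_{a,a'}(u)+\operatorname{key}_{a',a}(u)$ is the next block of $w$.

For a point $p$ with string $x$ on machine $a$, let $\Gamma(p)$ consist of the machines in the pairs $\lambda_a(u)$ with $u\in\operatorname{Sib}(x)$. If $a$ is paired, add its partner and the set $T_p$.

For distinct points $p,p'$ on machines $a,a'$, define $d(p,p')$ by the first case that applies:
$$d(p,p')=\begin{cases}1&a\ne a',\text{ the ranks are equal, }a'\in\Gamma(p)\text{ and }a\in\Gamma(p'),\\2&a=a'\text{ or the ranks are equal},\\3&a'\in\Gamma(p)\text{ or }a\in\Gamma(p'),\\4&\text{otherwise.}\end{cases}$$

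The name of $p$ consists of its index, the set $\Gamma(p)$, and the keys of its machine at the block prefixes of $x$. It has $O(lJ\log Q)=O(Q^2)$ bits.

**Lemma 5.3.** *The function $d$ is a metric, it can be computed from two names, and the optimal cost is 1.*

*Proof.* All distances lie in $[1,4]$, so only two cases of the triangle inequality need checking. If $d(p,p')=d(p',p'')=1$, then all three ranks agree and $d(p,p'')\le2$. If $d(p,p')=1$ and $d(p',p'')=2$, then $p''$ shares its rank or its machine with $p'$. That machine lies in $\Gamma(p)$, so $d(p,p'')\le3$ either way.

Two points on one machine are at distance 2. For points on different machines, we must decide whether the ranks agree. Their keys reveal the first block of $w$. If either string differs from $w$ in this block, the question is settled. Otherwise both names contain keys that reveal the next block, and we continue. If no difference is found, both ranks are $J+1$.

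For each $j\le J+1$, take a string $x$ of rank $j$, and let $\{a,a'\}$ be the pair $b_j$. Open $(a,x,w)$ and $(a',x,w)$. This opens $k$ centers. Every point $p$ of rank $j$ has $a,a'\in\Gamma(p)$. If $p$ lies on $a$ or $a'$, it is at distance 1 from the center on the partner machine. Otherwise its machine lies in one of the two complementary sets, and $p$ is at distance 1 from the corresponding center. □

Call a point *special* if $x=w$ or $s=w$.

**Lemma 5.4.** *With probability at least $0.95$, every set of $k$ centers of cost below 4 contains a special point or a point on the pair $b_{J+1}$.*

*Proof.* Fix $w$ and the indices of a set $S$ of $k$ non-special points. Consider a plain machine $a$ that holds no point of $S$. Say that $a$ *escapes* $S$ if

- $a\notin T_p$ for every $p\in S$ on a paired machine, and
- no label $\lambda_a(u)$ with $u\in\operatorname{Sib}(w)\setminus\{w\star\}$ names a pair that holds a point of $S$.

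None of these sets or labels is constrained. So the machines escape independently, each with probability at least
$$2^{-k}(1-kJQ/M)\ge2^{-k-1}.$$
Since $2^k\le\sqrt Q$, the probability that some $S$ has no escaping machine is at most
$$n^k\exp\big(-(M-k)2^{-k-1}\big)\le\exp\big(k^2\ln Q-k^2\sqrt Q/4\big)<0.05 .$$

Suppose $a$ escapes $S$, and $S$ avoids the pair $b_{J+1}$. Let $z=(a,w)$ and $p\in S$. These points have different machines and different ranks. Also $a\notin\Gamma(p)$, and the machine of $p$ is not in $\Gamma(z)$. Hence $d(z,p)=4$ for every $p\in S$. □

**Proof of Theorem 1.4.** The random data form a planted tree with $B=Q^K$, whose nodes are the strings of whole blocks. An internal node $u$ stores the keys at $u$ and the labels of the strings that extend $u$ by 1 to $K$ symbols. A leaf $s$ stores the label of $s\star$ and the sets of the points $(a,x,s)$ for all $x$. Each machine can compute the names of its points from its own data. By Lemma 5.3, it can answer its own distance queries. So a clustering algorithm is a protocol as in Lemma 5.2.

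Suppose the algorithm sends at most $c$ bits. Its output gives at most $2k$ guesses for the last block of $w$, which are right if some center is special. It also gives at most $k$ guesses for $b_{J+1}$. By Lemmas 5.2–5.4,
$$\frac23\le0.05+\frac{2k}{Q^K}+\frac kM+2r\sqrt{\frac{lc}{Q^K}} .$$
The two middle terms are each below $0.01$. Therefore
$$c\ge\frac{Q^K}{12r^2l}\ge Q^{K-2}.$$
Finally, $n\le Q^k$, and $(K-2)/k\ge1/(3r+4)$ for $K\ge6$. With one color, both fair problems are k-Center. □

## 6 CONCLUSIONS

In arbitrary metrics, both fair problems can be solved with the sequential ratio 3. In the range of $l$ given in Theorem 1.3, the communication is within logarithmic factors of what any finite ratio requires. Interaction cannot be avoided: with constantly many rounds and $(kl\log n)^{O(1)}$ words, no algorithm beats ratio 4.

Three questions remain open.

- How many rounds does ratio 3 need at near-optimal communication? We have an $\Omega(\sqrt{\log n})$ worst-case lower bound and an $\tilde O(km)$ upper bound.
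- Is the constant-round bound 4 tight for several colors, as it is for one?
- Can unlimited computation beat ratio 3 for GFkC with $(kml\log n)^{O(1)}$ words?
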